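# Sharp Generalization Bounds for CosNet: Unit-Modulus Weights Lower the Norm Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The complex-valued spectral kernel network (CosNet) passes trainable Fourier features through layers whose weights have modulus one. Its known generalization bound grows with the width, the depth and the product $C$ of the spectral norms of the layers. In this paper, we determine the worst-case generalization gap of CosNet for bounded Lipschitz losses. For a fixed number of outputs, our upper and lower bounds agree up to constants, uniformly in the sample size $n$, the input dimension $d$, the depth, the frequency scale and $C$. The widths are unrestricted and no logarithmic factor is lost. At fixed dimension and frequency scale, and for large $C$, the gap has order $\min\{1,C^{d/(d+4)}/\sqrt n\}$ with two layers and $\min\{1,C^{d/(d+3)}/\sqrt n\}$ at every larger depth. With unrestricted weights of the same norms, the exponent is $d/(d+2)$. Thus the unit-modulus weights reduce the worst-case gap by a polynomial factor. The lower bounds also apply to the excess risk of every learning algorithm.

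## 1 Introduction

Spectral kernel networks represent a kernel by Fourier features and learn the frequencies together with the weights. CosNet, introduced by Xue *et al.* [2023], keeps these features complex and gives each later weight matrix the form $\cos(\boldsymbol A)+\mathrm i\sin(\boldsymbol A)$. The main theorem of that paper (Theorem 2 there) bounds the generalization gap by a confidence term, a lower-order term, and a multiple of

$$
\frac{\ln n}{n}\sqrt{W\ln(W)\,\|\boldsymbol X^0\|^2T^2+\ln(W)\,a_1^2\|\boldsymbol X\|^2},\qquad T=\Big(\sum_l(b_l/c_l)^{2/3}\Big)^{3/2}\prod_lc_l. \tag{1}
$$

Here $W$ is the width, and $\boldsymbol X,\boldsymbol X^0$ are the data and feature matrices. In the notation of their supplement, $a_1$, $b_l$ and $c_l$ bound the norms of the frequency, phase and weight matrices.

However, (1) leaves two questions open. The first is the true size of the gap. Norm-based results for other networks can remove the width, but they remain at least linear in the norm product. The second is whether unit-modulus weights help generalization. Xue *et al.* argue that they do by comparing upper bounds, whereas a separation requires a lower bound.

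In this paper, we answer both questions. Our contributions are the following:

- We give an explicit capacity $\Gamma$ and bound the gap by a multiple of $\sqrt{\Gamma/n}$, at all widths and depths.
- We prove matching lower bounds, in every input dimension, using actual unit-modulus networks. They hold both for uniform convergence and for learning by any algorithm.
- We show that the gap is sublinear in the norm product in fixed dimension, with three different exponents for two-layer CosNet, deeper CosNet and unrestricted weights.

## 2 Related Work

**Spectral kernel learning**  Random Fourier features were introduced by Rahimi and Recht [2007] and extended to non-stationary kernels by Ton *et al.* [2018]. Li *et al.* [2020] studied generalization through the trace of the kernel matrix. Bullins *et al.* [2018] treated learned frequencies and obtained a Rademacher bound proportional to the largest frequency.

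**Norm-based bounds**  The bound (1) follows the method of Bartlett *et al.* [2017], which Chen *et al.* [2021] extended to complex networks. Size-independent bounds were given by Golowich *et al.* [2018] and Shamir [2026]. The closest such result is Theorem 2 of Vardi *et al.* [2022]. After the linear layers of a scalar CosNet are multiplied out, it gives the order $CR\ln^{3/2}(n)/\sqrt n$, where $R$ is the root mean square frequency. The scalar class contains positive and negative constants of size about $C$, so its Rademacher complexity is at least of order $C/\sqrt n$. A sublinear bound therefore cannot come from contracting the loss over the whole class.

**Spectral Barron classes**  Siegel and Xu [2022] and Ma *et al.* [2022] proved $N$-term approximation rates $N^{-1/2-s/d}$, up to a logarithm in the uniform norm, when the Fourier transform has an absolute moment of order $s$. Ma and Yang [2026] derived minimax regression rates up to logarithms, with constants depending on $d$. Our exponents $d/(d+2)$ and $d/(d+4)$ correspond to $s=1$ and $s=2$ and can be anticipated from these works. The exponent $d/(d+3)$, the uniformity in $d$ and the unit-modulus lower bounds are, to our knowledge, new.

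Our proofs borrow several ideas. Partitioning a dictionary into cells goes back to Makovoz [1996]. Packings made from orthogonal sinusoids appear in Klusowski and Barron [2017] and Siegel and Xu [2022]. We use a tensor expansion as in Vardi *et al.* [2022], and the Gaussian form of vector contraction discussed by Maurer [2016].

## 3 Generalization of Complex-valued Spectral Kernel Networks

This section defines the hypothesis classes and their capacity, states the bounds, and discusses their consequences.

### 3.1 Preliminary

**Notations**  We write $|\cdot|$ for the Euclidean norm, $\|\boldsymbol W\|$ for the spectral norm, and $e_\omega(x)=e^{\mathrm i\omega^\top x}$. The letter $c$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only absolute positive constants, unless a subscript indicates otherwise. Inputs lie in the unit ball of $\mathbb R^d$. Any other radius can be absorbed into the frequencies.

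**Hypothesis classes**  A CosNet with $L\ge2$ layers and $K$ outputs is

$$
f(x)=\boldsymbol W^L\cdots\boldsymbol W^2\Phi(x)\in\mathbb C^K,\qquad \Phi(x)=\frac1{\sqrt{4M}}\big(e_{\omega_j}(x)+e_{\omega'_j}(x)\big)_{j=1}^M,
$$

where all entries of all $\boldsymbol W^l$ have modulus one. For $C,R\ge1$, let $\mathcal F_L(C,R)$ contain all such networks, with any $M$ and any hidden widths, that satisfy

$$
\prod_{l=2}^L\|\boldsymbol W^l\|\le C,\qquad \frac1{2M}\sum_{j=1}^M\big(|\omega_j|^2+|\omega_j'|^2\big)\le R^2. \tag{2}
$$

The second condition is weaker than a bound $R$ on the norm of the frequency matrices.

Define $\mathcal F_{\rm free}(C,R)$ in the same way with arbitrary complex weights. Its real parts are real-valued spectral kernel networks with one layer of cosine and sine features.

**Losses**  A measurable loss $\ell(o,y)$ is *admissible* if it takes values in $[0,1]$ and is $1$-Lipschitz in $o\in\mathbb C^K$. Every bounded Lipschitz loss is admissible after an affine rescaling. We write $\mathcal L(f)$ for the risk under a distribution $\mathcal D$, and $\widehat{\mathcal L}(f)$ for the empirical risk on $n$ independent samples.

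### 3.2 Capacity

Assign to the three types of class the index

$$
q=2\ \text{ for }\mathcal F_{\rm free},\qquad q=3\ \text{ for }\mathcal F_L,\ L\ge3,\qquad q=4\ \text{ for }\mathcal F_2.
$$

Put $D(s)=d(1+s/d)^d$ and $h_p(s)=d\ln\big(1+(s/\sqrt d)^p\big)$ for $p=1,2$. Define

$$
t=\min\{s\ge R:\ C^2(R/s)^q\le D(s)\},\qquad z=\frac tR,\qquad m=\frac{C^2}{z^q},\qquad r=\frac t{m^{1/d}}.
$$

Informally, $m$ is the number of Fourier modes that the budget (2) can afford at frequency $t$. The function $D$ limits how many modes the input ball can resolve, and $r$ is the room that each mode has in frequency space. The capacity is

$$
\Gamma_q(C,R)=\begin{cases}\min\{C^2R^2,\ m\,h_1(r)\},&q=2,3,\\ m\,h_2(r),&q=4.\end{cases}
$$

### 3.3 Theoretical results

Let $\mathcal F$ be any of the classes above, and let $\Gamma$ be its capacity.

**Theorem 1.** *For every admissible loss, every distribution $\mathcal D$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

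$$
\mathcal L(f)\le\widehat{\mathcal L}(f)+cK\sqrt{\frac\Gamma n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.
$$

**Theorem 2.** *There are an absolute constant $c_*$ and, for each $K$, an admissible loss with the following properties. Let $n,d,R\ge1$ and $C\ge c_*\sqrt K$, and put $\varepsilon_*=\min\{1,\sqrt{\Gamma/(Kn)}\}$.*

1. *For some $\mathcal D$, we have $\mathbb E\sup_{f\in\mathcal F}\big(\mathcal L(f)-\widehat{\mathcal L}(f)\big)\gtrsim\varepsilon_*$.*
2. *For every learning algorithm, whose output $\hat f$ need not belong to $\mathcal F$, there is a $\mathcal D$ with $\mathbb E\,\mathcal L(\hat f)-\inf_{f\in\mathcal F}\mathcal L(f)\gtrsim\varepsilon_*$.*

The condition on $C$ is necessary up to a constant, since $\mathcal F_L$ is empty when $C<\sqrt K$.

**Corollary 1.** *For $q=2,3,4$, the following hold.*

1. *Always, $\Gamma_q\le2C^2d\ln(1+R^2/d)\le2C^2R^2$.*
2. *If $C^2\le D(R)$, then $\Gamma_q\asymp C^2h_2(RC^{-2/d})$.*
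3. *If $C^2\ge D(R)$, then $\Gamma_q\asymp_d(C^2R^q)^{d/(d+q)}$.*

Complete proofs are given in the Supplementary Materials below.

### 3.4 Analysis of the bounds

**Effect of the unit-modulus weights**  Fix $K$. For $C^2\le D(R)$, the three classes have gaps of the same order. Beyond this threshold they separate. The table gives the worst-case gap, to be capped at $1$, up to constants depending on $d$ and $K$.

| Class | Gap for $C^2\ge D(R)$ and $C\ge c_*\sqrt K$ |
|---|---|
| Unrestricted weights | $(CR)^{d/(d+2)}/\sqrt n$ |
| CosNet, any $L\ge3$ | $(CR^{3/2})^{d/(d+3)}/\sqrt n$ |
| CosNet, $L=2$ | $(CR^2)^{d/(d+4)}/\sqrt n$ |

The reason is that (2) allows a few high frequencies only when many other features have low frequencies. Unrestricted weights can ignore those other features at no cost. Unit-modulus weights must cancel them, which uses spectral norm. A third layer makes this cancellation cheaper, and further layers do not.

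**Why the deep case needs a separate argument**  For an integer $C$, let $\boldsymbol W^2$ be the $C\times C$ Fourier matrix and $\boldsymbol W^3$ a row of ones. This network can compute $\sqrt C\,e_\omega$ with $|\omega|=R\sqrt C$. Its Fourier moment of order $s$ is $C^{(1+s)/2}R^s$, which is superlinear in $C$ for every $s>1$. The exponent $d/(d+3)$ therefore does not follow from a moment bound of order $3/2$. We prove it by showing that networks with such large coefficients have few high-frequency terms.

**Comparison with the earlier bound**  Part 1 of Corollary 1 already removes from (1) the width, the factor $\ln n$ and the sum over layers, and it needs no assumption on the phases. Part 3 also lowers the power of the norm product.

Expression (1) can be smaller than our bound when all phases are near zero, but it needs a correction there, because its second term omits the amplification by later layers. To see this, take inputs uniform on the basis vectors of $\mathbb R^{2n}$ and the loss $\min\{1,|\operatorname{Im}f|\}$. Let $M=1$, let $\boldsymbol W^2,\boldsymbol W^3$ be a column and a row of $W$ ones, and let $\omega=\omega'$ equal $0$ on sampled coordinates and $\pi/(2W)$ elsewhere. The gap is at least $1/2$, while $T=0$ and (1) tends to $0$ as $W\to\infty$.

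## 4 Conclusion

We have determined the worst-case generalization gap and the minimax excess risk of CosNet up to constants, for any fixed number of outputs. The answer depends on the depth only through whether it exceeds two. At fixed dimension and large norm, it is polynomially smaller than for unrestricted weights.

**Limitation**  The two theorems differ by a factor of at most order $K^{3/2}$, and the absolute constants are not optimized. The unit-modulus class is not scale invariant, so sharpness refers to a fixed range and Lipschitz constant of the loss. The results concern estimation error and do not compare the approximation power of the classes.

## References

- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- B. Bullins, C. Zhang, Y. Zhang. Not-so-random features. *ICLR*, 2018.
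- H. Chen, F. He, S. Lei, D. Tao. Spectral complexity-scaled generalization bound of complex-valued neural networks. arXiv:2112.03467, 2021.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- J. Klusowski, A. Barron. Minimax lower bounds for ridge combinations including neural nets. arXiv:1702.02828, 2017.
- J. Li, Y. Liu, W. Wang. Automated spectral kernel learning. *AAAI*, 2020.
- L. Ma, J. Siegel, J. Xu. Uniform approximation rates and metric entropy of shallow neural networks. *Res. Math. Sci.*, 2022.
- S. Ma, Y. Yang. Minimax rates for learning spectral Barron functions by deep ReLU neural networks. arXiv:2609.39020, 2026.
- Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 1996.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.
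- M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- J. Siegel, J. Xu. High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. *Appl. Comput. Harmon. Anal.*, 2022.
- J.-F. Ton, S. Flaxman, D. Sejdinovic, S. Bhatt. Spatial mapping with Gaussian processes and nonstationary Fourier features. *Spatial Statistics*, 2018.
- G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- Y. Xue, P. Fang, J. Tian, S. Zhu, H. Xue. CosNet: A generalized spectral kernel network. *NeurIPS*, 2023.

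# Supplementary Materials

These materials contain:

- the properties of the capacity and the proof of Corollary 1 (Section A);
- the covering lemmas and the proof of Theorem 1 (Section B);
- the shattering construction and the proof of Theorem 2 (Section C).

## A Properties of the Capacity

**Lemma 1.** *Put $\beta=\min\{1,r/\sqrt d\}$.*

1. *We have $1\le z\le m\le\min\{C^2,D(t)\}$ and $C^2\le m^5$. If $z>1$, then $m=D(t)$.*
2. *We have $m^{1/d}\le\frac32(1+t/d)$ and $\frac13\min\{t,d\}\le r\le t$.*
3. *For $\lambda\ge1$, $h_p(\lambda s)\le\lambda^ph_p(s)$. Also $h_2\le2h_1$, $h_p(r)\gtrsim1$, $h_2(r)\le2\beta h_1(r)$ and $\beta d\le2h_1(r)$.*
4. *For $\lambda\ge1$, $\Gamma_q(\lambda C,R)\le\lambda^2\Gamma_q(C,R)$.*

*Proof.* If $z=1$, then $m=C^2\ge1$. Otherwise continuity gives $m=D(t)\ge1+t\ge z$. Together with $C^2=mz^q$, this proves part 1. Part 2 follows from $1\le m\le D(t)$ and $d^{1/d}\le3/2$.

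Part 3 follows from concavity of the logarithm, $r\ge1/3$, the inequality $1+y^2\le(1+y)^2$, and $y/2\le\ln(1+y)\le y$ on $[0,1]$.

For part 4, let primes refer to $\lambda C$. Then $t'\ge t$. Also $m'\ge m$, because either $t'=t$ or $m'=D(t')\ge D(t)$. Hence $r'\le(t'/t)r$, and
$$m'h_p(r')\le\lambda^2(t/t')^{q-p}\,mh_p(r)\le\lambda^2mh_p(r).\qquad\square$$

*Proof of Corollary 1.* Lemma 1 gives $mh_p(r)\le mz^ph_p(R)\le C^2h_p(R)$. Part 1 follows, since $R^2\le2h_2(R)$ when $R\le\sqrt d$, and $h_1(R)\le h_2(R)$ otherwise.

In part 2 we have $t=R$ and $m=C^2$, so it suffices to show $\min\{R^2,h_1(r)\}\asymp h_2(r)$. Always $h_2(r)\le\min\{R^2,2h_1(r)\}$. If $R\le\sqrt d$, then $r\ge R/3$ and $h_2(r)\gtrsim R^2$. Otherwise $r\ge\sqrt d/3$ and $h_2(r)\gtrsim h_1(r)$.

In part 3 we have $m=D(t)\asymp_dt^d$. Thus $r\asymp_d1$, $\Gamma_q\asymp_dm$ and $t^{d+q}\asymp_dC^2R^q$. $\square$

## B Proof of the Upper Bound

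**Foundation setting**  Fix $x_1,\dots,x_n$ in the unit ball. Identify a scalar function with its values in $\mathbb C^n$, normed by $\|f\|_n^2=\frac1n\sum_i|f(x_i)|^2$. Let the real and imaginary parts of $g_1,\dots,g_n$ be independent standard Gaussians. The Gaussian width of $S\subset\mathbb C^n$ is

$$
w(S)=\mathbb E\sup_{f\in S}\langle g,f\rangle,\qquad\langle g,f\rangle=\frac1{\sqrt n}\operatorname{Re}\sum_i\bar g_if(x_i).
$$

It is additive under Minkowski sums and unchanged by translation and by taking convex hulls. We use three standard facts (Boucheron *et al.* [2013]; Vershynin [2018]).

- *Comparison.* By the Sudakov–Fernique inequality, a centered Gaussian process with smaller $L_2$ increments has a smaller expected supremum. In particular, orthogonal projections do not increase $w$.
- *Concentration.* For a subset of the unit ball of $\|\cdot\|_n$, the supremum above has variance at most $1$. For $N$ such sets, $w(\bigcup_jS_j)\le\max_jw(S_j)+\sqrt{2\ln N}$.
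- *Volume.* A compact symmetric convex set $S$ of real dimension $N$ is covered by at most $(1+2/\varepsilon)^N$ translates of $\varepsilon S$. An $\varepsilon$-separated subset of a ball of radius $s$ in $\mathbb R^N$ has at most $(1+2s/\varepsilon)^N$ points.

Let $\mathcal E(s)$ be the convex hull of $\{ue_\omega:|u|\le1,\ |\omega|\le s\}$, where $u$ is complex.

**Definition 1.** *An $(a,b)$-cover of $S$ is a family of at most $e^a$ sets, each of Gaussian width at most $b$, whose union contains $S$.*

Under Minkowski sums, both parameters add. Our aim is a $(c\Gamma,c\sqrt\Gamma)$-cover of each output coordinate of $\mathcal F$.

**Lemma 2.** *For any centers $u_0,\xi$,*

$$
w\big(\{ue_\omega:\ |u|\le U,\ |u-u_0|\le\varepsilon,\ |\omega-\xi|\le s\}\big)\le2(\varepsilon+Us). \tag{3}
$$

*For every real $k>0$, the set $\mathcal E(s)$ has a $\big(3k,\ c\sqrt{1+h_2(sk^{-1/d})}\big)$-cover.*

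*Proof.* We have
$$\|ue_\omega-u'e_{\omega'}\|_n^2\le2|u-u'|^2+\frac{2U^2}n\sum_i\big((\omega-\omega')^\top x_i\big)^2.$$
Comparison with the linear Gaussian process that has these squared increments gives (3).

Next we claim that

$$
w\big(\{ue_\omega:|u|\le1,\ |\omega-\xi|\le s\}\big)\lesssim\sqrt{1+h_2(s)}. \tag{4}
$$

For $s\le\sqrt d$ this follows from (3). For larger $s$, cover the frequency ball by at most $(3s/\sqrt d)^d$ balls of radius $\sqrt d$, and apply (3) and concentration.

If $k\le1$, then (4) gives the required cover with one set. Otherwise cover $\{|\omega|\le s\}$ by $k'\le k$ balls of radius $3sk^{-1/d}$. Let $S_a$ be the convex hull of the set in (4) for the $a$-th ball. Every $f\in\mathcal E(s)$ belongs to some $\sum_a\mu_aS_a$ with $\mu_a\ge0$ and $\sum_a\mu_a\le1$. Since $0\in S_a$, it also belongs to $\sum_a(n_a/k')S_a$, where $n_a=\lceil k'\mu_a\rceil$ and $\sum_an_a\le2k'$. There are at most $\binom{3k'}{k'}\le e^{3k}$ such sets, and each has width at most $2\max_aw(S_a)$. Apply (4). $\square$

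**Lemma 3.** *For every $\tau\ge1$, there is an orthogonal projection $P$ of complex rank at most $2D(\tau)$ such that $w\big((I-P)\mathcal E(\tau/20)\big)\lesssim e^{-\tau/40}$.*

*Proof.* Put $s=\tau/20$.

Suppose first that $\tau\ge4d$. Project onto the polynomials of degree at most $J=\lfloor\tau/6\rfloor$. The rank is at most $\binom{d+J}d\le(e(1+J/d))^d\le(1+\tau/d)^d$. The set $\{u(\omega^\top x)^j:|u|\le1,|\omega|\le s\}$ has width at most
$$s^j\,\mathbb E\Big|n^{-1/2}\sum_i\bar g_ix_i^{\otimes j}\Big|\le\sqrt2\,s^j.$$
By Taylor expansion, the width in question is at most $\sqrt2\sum_{j>J}s^j/j!\le\sqrt2\,e^{es-\tau/6}\le\sqrt2\,e^{-\tau/40}$.

Now let $\tau<4d$. On the Hilbert space $\bigoplus_{j\ge0}(\mathbb C^d)^{\otimes j}$, define an operator $G$ into $(\mathbb C^n,\|\cdot\|_n)$ and vectors $a(\omega)$ by

$$
(Ga)(x)=\sum_j\sqrt{s^j/j!}\;a_j^\top x^{\otimes j},\qquad a(\omega)_j=\frac{\mathrm i^j\omega^{\otimes j}}{\sqrt{s^jj!}}.
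$$

Then $Ga(\omega)=e_\omega$, and the squared Hilbert–Schmidt norm of $G$ is at most $e^s$. Projecting onto the top $\lceil D(\tau)\rceil$ left singular vectors, or onto all of them if there are fewer, gives $\|(I-P)G\|^2\le e^s/D(\tau)$.

For $|\omega|,|\omega'|\le s$ we have $|a(\omega)|^2\le e^s$. From $|\omega^{\otimes j}-\omega'^{\otimes j}|\le js^{j-1}|\omega-\omega'|$ and $j^2\le3^j$, we also get $|a(\omega)-a(\omega')|^2\le e^{3s}|\omega-\omega'|^2/s^2$. Thus, for $|u|,|u'|\le1$,

$$
\|(I-P)(ue_\omega-u'e_{\omega'})\|_n^2\le\frac{2e^{4s}}{D(\tau)}\Big(|u-u'|^2+\frac{|\omega-\omega'|^2}{s^2}\Big).
$$

By comparison, the width is at most $ce^{2s}\sqrt{d/D(\tau)}$. Since $\ln(1+y)\ge2y/5$ on $[0,4]$, this is at most $ce^{-\tau/10}$. $\square$

Write $\nu(\omega)=\max\{R,|\omega|\}/t$ and $\nu_j=\nu(\omega_j)$. For $p=1,2$, let $\mathcal A_p$ be the set of finite sums $\sum_ju_je_{\omega_j}$ with $\sum_j|u_j|\min\{\nu_j^4,\nu_j^p\}\le1$.

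**Lemma 4.** *The set $\mathcal A_p$ has a $\big(cm,\ c\sqrt{h_p(r)}\big)$-cover.*

*Proof.* Let $j_0\le0$ be the least integer with $2^{j_0}t\ge R$. Grouping the terms according to $\nu\in(2^{j-1},2^j]$ gives

$$
\mathcal A_p\subset\sum_{j\ge j_0}\mu_j\mathcal E_j,\qquad\mathcal E_j=\mathcal E(2^jt),\qquad\mu_j=\begin{cases}2^{p(1-j)},&j\ge1,\\2^{4(1-j)},&j\le0,\end{cases}
$$

where sums have finitely many nonzero terms. Put $k_j=2^{-|j|/2}m$, so that $2^jtk_j^{-1/d}\le2^{j+|j|/2}r$. By Lemmas 1 and 2, $\mathcal E_j$ has a cover with parameters

$$
\Big(3k_j,\ \ c\max\{1,2^{3pj/4}\}\sqrt{h_p(r)}\Big). \tag{5}
$$

For $j>-10$ we use (5), with its sets multiplied by $\mu_j$. The first parameters sum to at most $cm$, and the widths sum to at most $c\sqrt{h_p(r)}$. For all large $j$ the cover is a single set containing $0$, so the infinite range of $j$ causes no difficulty.

An index $j\le-10$ occurs only if $t>R$, in which case $m=D(t)$. Apply Lemma 3 with $\tau=2^{j/2}t$. Since $2^jt\ge1$, we have $\tau\ge2^{|j|/2}$. Moreover, $2^jt\le\tau/20$. Hence

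$$
w\big(\mu_j(I-P)\mathcal E_j\big)\lesssim2^{4|j|}\exp(-2^{|j|/2}/40),
$$

which has a bounded sum over $j$.

The function $D(s)/(1+s)$ is nondecreasing, so $D(\tau)\le2\tau m/t=2k_j$. Therefore $P\mathcal E_j$ has real dimension at most $8k_j$. By the volume bound, $\mu_jP\mathcal E_j$ is covered by at most $e^{c|j|k_j}$ translates of $2^{-|j|}P\mathcal E_j$. Cover each translate by projecting, scaling and translating (5). This gives a $\big(c|j|k_j,\ c2^{-|j|}\sqrt{h_p(r)}\big)$-cover of $\mu_jP\mathcal E_j$.

Finally, $\mathcal E_j\subset P\mathcal E_j+(I-P)\mathcal E_j$. Summing over $j$ and using $h_p(r)\gtrsim1$ finishes the proof. $\square$

The next lemma handles the few large high-frequency terms of a deep CosNet.

**Lemma 5.** *Let $0<\alpha<1$, $k=4\beta m\sqrt\alpha$ and $U=(\alpha\beta)^{-3/2}m^{-1/2}$. Consider the sums $\sum_ju_je_{\omega_j}$ with at most $k$ terms, $|u_j|\le U$ and $\sum_j|\omega_j|\le kt$. This set has a $\big(cmh_1(r),\ c\sqrt{mh_1(r)}\big)$-cover.*

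*Proof.* Put $\varepsilon=\alpha\beta\sqrt d=\alpha\min\{\sqrt d,r\}$, which lies in $[\alpha/3,t]$. Round each frequency to a maximal $\varepsilon$-separated set $\Lambda\subset\mathbb R^d$. Round each coefficient to a $U\varepsilon$-net of the disc of radius $U$, of size at most $(1+6/\alpha)^2$. By (3), the sums with given rounded values form a set of width at most

$$
4kU\varepsilon=16\sqrt{m\beta d}\lesssim\sqrt{mh_1(r)}.
$$

It remains to count the rounded values. The frequencies form a multiset in $\Lambda$ with at most $k$ elements, whose norms sum to at most $2kt$. By the volume bound,

$$
Z:=\sum_{\xi\in\Lambda}e^{-d|\xi|/t}\le\sum_{j\ge1}e^{-d(j-1)}(3jt/\varepsilon)^d\le3(3t/\varepsilon)^d.
$$

Let $y=k/(2k+2Z)\le1/2$, and give a multiset the weight $\prod_\xi ye^{-d|\xi|/t}$, with factors repeated according to multiplicity. Each of our multisets has weight at least $y^ke^{-2dk}$. The total weight of all finite multisets is
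$$\prod_{\xi\in\Lambda}(1-ye^{-d|\xi|/t})^{-1}\le e^{2yZ}\le e^k.$$
Including the coefficients, the logarithm of the number of sets is therefore at most

$$
k\big[1+2d+\ln(2+2Z/k)+2\ln(1+6/\alpha)\big].
$$

Now $Z/k\le(3r/\varepsilon)^d/(\beta\sqrt\alpha)$, where $r/\varepsilon=\max\{1,r/\sqrt d\}/\alpha$ and $1/\beta\le3\sqrt d$. The last display is thus at most

$$
c\beta m\sqrt\alpha\,\big[d\ln(e/\alpha)+h_1(r)\big]\lesssim mh_1(r),
$$

by Lemma 1 and the boundedness of $\sqrt\alpha\ln(e/\alpha)$. $\square$

**Lemma 6.** *The set of all output coordinates of networks in $\mathcal F$ has a $(c\Gamma,c\sqrt\Gamma)$-cover.*

*Proof.* A coordinate is $f=v\Phi$, where $v$ is a row of $\boldsymbol W^L\cdots\boldsymbol W^2$ and $|v|\le C$. List all $2M$ frequencies and write $f=\sum_{j\le2M}u_je_{\omega_j}$. Each entry of $v/(2\sqrt M)$ occurs twice among the $u_j$. By (2),

$$
\sum_j|u_j|^2\le\frac{C^2}{2M},\qquad\sum_j\nu_j^2\le\frac{4M}{z^2},\qquad\sum_j|u_j|\nu_j\le\frac{\sqrt2\,C}z. \tag{6}
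$$

*A cover with one set.* For $l\ge0$, let $Y_l=\sup_{f\in\mathcal E(2^lR)}\langle g,f\rangle$. The last bound in (6) says that $\sum_j|u_j|\max\{R,|\omega_j|\}\le\sqrt2CR$. Hence $\langle g,f\rangle\le2\sqrt2\,C\sup_l2^{-l}Y_l$. By (3), $\mathbb EY_l\le2(1+2^lR)$, and $\operatorname{Var}Y_l\le1$. Therefore

$$
\mathbb E\sup_l2^{-l}Y_l\le4R+\sum_l2^{-l}\,\mathbb E|Y_l-\mathbb EY_l|\le6R.
$$

This gives a $(0,cCR)$-cover. It remains to obtain the term $mh_p(r)$ of the capacity in each case.

*Unrestricted weights.* Here $C/z=\sqrt m$, so $f\in\sqrt{2m}\,\mathcal A_1$ by (6). Apply Lemma 4.

*Two layers.* Here $|u_j|=1/(2\sqrt M)$ and $M=|v|^2\le C^2$. Thus $\sum_j|u_j|\nu_j^2\le2C/z^2=2\sqrt m$, and $f\in2\sqrt m\,\mathcal A_2$. Apply Lemma 4.

*At least three layers.* Let $\boldsymbol W^2$ have $H$ rows, and put $C'=\prod_{l\ge3}\|\boldsymbol W^l\|$. The norms of the rows show that $\|\boldsymbol W^2\|\ge\sqrt M$, $\|\boldsymbol W^3\|\ge\sqrt H$, and every layer has norm at least $1$. Hence $\sqrt H\le C'\le C/\sqrt M$. Each column of $\boldsymbol W^2$ has norm $\sqrt H$, so

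$$
M\le C^2,\qquad\max_j|v_j|\le C'\sqrt H\le C^2/M.
$$

Fix $M$ and define $\alpha$ by $M=\alpha\beta mz^2$. Since $C^2=mz^3$, we obtain

$$
|u_j|\le(\alpha\beta)^{-3/2}m^{-1/2},\qquad\sum_j\nu_j^2\le4\alpha\beta m,\qquad\sum_j|u_j|\nu_j^2\le4\sqrt{\frac m{\alpha\beta}}.
$$

If $\alpha\ge1$, then $f\in4\sqrt{m/\beta}\,\mathcal A_2$. This set has a $\big(cm,c\sqrt{mh_1(r)}\big)$-cover, by Lemma 4 and $h_2(r)\le2\beta h_1(r)$.

If $\alpha<1$, the terms with $\nu_j\le\alpha^{1/4}$ satisfy $\nu_j^4\le\sqrt\alpha\,\nu_j^2$, so their sum belongs to the same set. There are at most $k=4\beta m\sqrt\alpha$ other terms. By Cauchy–Schwarz, their frequencies have total norm at most $t\sqrt{4\alpha\beta mk}\le kt$. Their sum is therefore covered by Lemma 5, and we add the two covers.

Taking the union over $M\le C^2$ adds at most $5\ln m$ to the first parameter. Since $h_p(r)\gtrsim1$, the lemma follows. $\square$

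*Proof of Theorem 1.* Take the $(a,b)$-cover of Lemma 6. Its $K$-fold products cover $\mathcal F$ on the sample, and there are at most $e^{Ka}$ of them. For such a product $\Pi$ and independent uniform signs $\epsilon_i$, put

$$
Y_\Pi=\sup_{f\in\Pi}\frac1{\sqrt n}\sum_i\epsilon_i\,\ell(f(x_i),y_i).
$$

Replacing the signs by Gaussians costs a factor of at most $\sqrt{\pi/2}$ in expectation. Since $\ell$ is $1$-Lipschitz, comparison then gives $\mathbb EY_\Pi\le\sqrt{\pi/2}\,Kb$.

Since $\ell\in[0,1]$, changing one sign changes $Y_\Pi$ by at most $2/\sqrt n$. Hence $\mathbb Ee^{\lambda(Y_\Pi-\mathbb EY_\Pi)}\le e^{\lambda^2/2}$ for all $\lambda$, and

$$
\mathbb E\max_\Pi Y_\Pi\le\sqrt{\pi/2}\,Kb+\sqrt{2Ka}\lesssim K\sqrt\Gamma.
$$

The Rademacher complexity $\mathfrak R_n$ of the loss class is thus at most $cK\sqrt{\Gamma/n}$. For a $[0,1]$-valued loss class, the uniform gap is at most $2\mathfrak R_n+\sqrt{\ln(1/\delta)/(2n)}$ with probability at least $1-\delta$ (Mohri *et al.* [2018], Theorem 3.3). $\square$

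## C Proof of the Lower Bound

**Definition 2.** *A real function class $\gamma$-shatters $x_1,\dots,x_N$ if there are levels $\vartheta_j$ such that, for each $s\in\{\pm1\}^N$, some $f$ in the class satisfies $s_j(f(x_j)-\vartheta_j)\ge\gamma$ for all $j$.*

**Lemma 7** (Mendelson and Vershynin [2003], Theorem 1). *There are absolute constants $c,c'$ with the following property. Let $\mu$ be a probability measure and $0<\varepsilon<1$. If a class of $[-1,1]$-valued functions $c\varepsilon$-shatters no more than $N$ points, then its $\varepsilon$-separated subsets in $L_2(\mu)$ have at most $(2/\varepsilon)^{c'N}$ elements.*

We first choose a number of modes $k$ and an amplitude $A$.

**Lemma 8.** *There are an integer $k\ge1$ and a number $A\ge1$ such that, with $d_2=\min\{d,\lfloor A^2t^2\rfloor\}$:*

1. *$k\le\min\{m,e^{4t}\}$, and $A=1$ if $t^2\ge d$;*
2. *$kd_2\ln(2+r/\sqrt d)\gtrsim\Gamma$;*
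3. *$A^2kz^q\le C^2$ for $q=2,4$, while $A^2kz^2\le C^2$ and $Akz^3\le C^2$ for $q=3$.*

*Proof.* If $t^2\ge d$, take $k=\lfloor m\rfloor$ and $A=1$. Then $d_2=d$ and $k\le de^t\le t^2e^t$, and all claims follow.

If $t^2<d$, put $E=mt^2$ for $q=2,4$, and $E=\min\{mt^2z,\ mt\sqrt d\}$ for $q=3$. In all cases $E\ge\Gamma$ and $mt^2\le E\le\min\{mt^2z,mt\sqrt d\}$. Take

$$
k=\max\{1,\lfloor E/d\rfloor\},\qquad A=\sqrt{E/k}\,/\,t.
$$

Either $k=1$ or $E/k\ge d$, so $A\ge1$. Part 1 follows from $E/d\le m$ and $E/d\le t^3e^t$. Part 2 follows from $kd_2\ge E/2$.

The bounds on $A^2k=E/t^2$ in part 3 follow from $C^2=mz^q$. It remains to show $Ak\le m$ for $q=3$. If $E\ge d$, then $Ak=\sqrt{Ek}/t\le E/(t\sqrt d)\le m$. Otherwise $k=1$ and $A\le\sqrt{mz}\le m$. $\square$

**Lemma 9.** *There are absolute constants $c_1\ge1$ and $\gamma\in(0,1/2]$ such that the real parts of the functions*

$$
\frac A{\sqrt k}\sum_{j=1}^{2k}\zeta_je_{\omega_j},\qquad|\zeta_j|=1,\quad|\omega_j|\le c_1t, \tag{7}
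$$

*$\gamma$-shatter at least $c\Gamma$ points of the unit ball.*

*Proof.* We build a large separated family of such functions, truncate it, and apply Lemma 7.

*The input distribution.* Fix an even smooth function $\psi\ge0$, supported in $[-1/2,1/2]$, with $\int\psi^2=1$. Then $\varphi=\psi*\psi$ is the characteristic function of a symmetric density with finite moments of all orders. It is nonnegative and vanishes outside $(-1,1)$. Since $\varphi''(0)<0$ and $\varphi<1$ away from $0$, we have $\varphi(s)\le e^{-c_0s^2}$ for an absolute $c_0>0$. Let $X\in\mathbb R^d$ have independent coordinates with this law.

Put $d_1=\min\{d,\lceil\log_2(2k)\rceil\}$. For an absolute constant $\lambda$ chosen below, define the input $x$ by

$$
x_l=\frac{X_l}\lambda\Big(\frac{\mathbf 1_{l\le d_1}}{d_1}+\frac{\mathbf 1_{l\le d_2}}{d_2}\Big)^{1/2}.
$$

Markov's inequality gives $\Pr(|x|>1)\lesssim\lambda^{-2}$.

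*The frequencies.* Let $B=\lceil k^{1/d_1}\rceil$. We claim that

$$
B\le2m^{1/d},\qquad Bd_1\lesssim t. \tag{8}
$$

If $k\le2^d$, then $B\le2$, and $d_1\lesssim t$ by Lemma 8. Otherwise $d_1=d$ and $2<m^{1/d}\le\frac32(1+t/d)$. This gives $d\le3t$ and $Bd\le2dm^{1/d}\le12t$.

Put $\rho=1280(1+r/\sqrt d)$ and $\Delta=1+\rho/\sqrt{d_2}$. Choose distinct $\xi_1,\dots,\xi_k\in\Delta\{0,\dots,B-1\}^{d_1}$ and a maximal $1$-separated set $\Theta\subset[0,\rho/\sqrt{d_2}]^{d_2}$. Pad all vectors with zeros to dimension $d$. The unit ball of $\mathbb R^{d_2}$ has volume at most $(5/\sqrt{d_2})^{d_2}$, so $|\Theta|\ge(\rho/5)^{d_2}\ge256$.

For signs $\epsilon_a$ and $\theta=(\theta_1,\dots,\theta_k)\in\Theta^k$, define

$$
F_\theta=\frac A{\sqrt k}\sum_{a=1}^k\epsilon_ae^{\mathrm i\xi_a^\top X}\big(e^{\mathrm i\theta_a^\top X/A}-1\big).
$$

As a function of $x$, its frequencies have norm at most $\lambda(\Delta Bd_1+\rho\sqrt{d_2}/A)$. This is at most $c\lambda t$. Indeed, if $t^2<d$, then $\rho,\Delta\lesssim1$ and $\sqrt{d_2}\le At$, and we use (8). If $t^2\ge d$, then $\rho\sqrt d\lesssim t$ and $\Delta\lesssim1+r/d$, and (8) gives $(r/d)Bd_1\le2t$. Thus $F_\theta$ has the form (7).

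*Separation.* Greedy selection gives a code in $\Theta^k$ whose words differ pairwise in more than $k/2$ positions and whose size is at least $(\sqrt{|\Theta|}/2)^k$.

Frequencies in $X$ that belong to different indices $a$ differ by at least $1$ in some coordinate. The corresponding exponentials are therefore orthogonal. For distinct codewords and any fixed signs,

$$
\mathbb E|F_\theta-F_{\theta'}|^2\ge\frac{2A^2}k\sum_a\big(1-e^{-c_0|\theta_a-\theta_a'|^2/A^2}\big)\ge A^2(1-e^{-c_0/A^2})\ge1-e^{-c_0}. \tag{9}
$$

*Truncation.* We have $A|e^{\mathrm i\theta_a^\top X/A}-1|\le\min\{2A,|\theta_a^\top X|\}$. Either $A=1$ or $|\theta_a|\le\rho\lesssim1$, so this variable has a bounded fourth moment. The inequality $\mathbb E_\epsilon|\sum_a\epsilon_ay_a|^4\le3(\sum_a|y_a|^2)^2$ now gives $\mathbb E_\epsilon\mathbb E|F_\theta|^4\lesssim1$.

By averaging over the code and Markov's inequality, we can fix the signs so that $\mathbb E|F_\theta|^4\le c$ for at least half of the codewords. The constant does not depend on $\lambda$. Keep these codewords. There are at least $|\Theta|^{k/4}$ of them, and $k\ln|\Theta|\gtrsim\Gamma$ by Lemma 8.

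Obtain $\widetilde F_\theta$ by clipping the real and imaginary parts to $[-\lambda,\lambda]$ and setting the function to zero where $|x|>1$. Then

$$
\mathbb E|F_\theta-\widetilde F_\theta|^2\le\frac{\mathbb E|F_\theta|^4}{\lambda^2}+\sqrt{\mathbb E|F_\theta|^4\,\Pr(|x|>1)}\lesssim\frac1\lambda.
$$

By (9), for a large absolute $\lambda$ the functions $\widetilde F_\theta$ remain separated by an absolute constant.

Regard $\widetilde F_\theta/\lambda$ as a real function on two equally weighted copies of the input space, one for each of its two parts. Lemma 7 gives at least $c\Gamma$ points shattered at an absolute scale. They lie in the unit ball, since all the functions vanish outside it. Clipping is monotone and each level lies between attained values, so the unclipped functions also shatter these points. At least half of the points belong to one copy. If it is the imaginary copy, multiply all functions by $-\mathrm i$. $\square$

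**Lemma 10.** *There are an absolute $c_*\ge1$ and a number $\kappa\ge1$ such that, for every function $F$ of the form (7), $\kappa F$ is the first output of a network of the given type and depth with budgets $(c_*\sqrt K\,C,R)$.*

*Proof.* First let $K=1$ and put $Q=\lceil c_1^2z^2\rceil$. Take $\omega'=\omega$ in every feature, so that the feature is $e_\omega/\sqrt M$. A fraction $1/Q$ of the features will be *active* and carry the frequencies of $F$. The others have frequency zero. The mean square frequency is then at most $c_1^2t^2/Q\le R^2$. The norm estimates below use part 3 of Lemma 8.

*Unrestricted weights.* Take $M=2kQ$. Give the active features the weights $\zeta_jA\sqrt{M/k}$ and the others weight zero. The output is $F$, and the squared norm is $2A^2M\lesssim A^2kz^2\le C^2$.

*Two layers.* Let $J=\lceil2A^2Q\rceil$ and $M=2kJQ$. Repeat each active frequency $J$ times with weight $\zeta_j$. The number of inactive features is even, so they can cancel in pairs with weights $\pm1$. The output is $\kappa F$ with $\kappa=\sqrt{J/(2A^2Q)}\ge1$. The squared norm is $M\lesssim A^2kz^4\le C^2$.

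*At least three layers.* Let $M=2kQ$ and $H=\lceil A\sqrt{2Q}\rceil\ge2$. The active columns of $\boldsymbol W^2\in\mathbb C^{H\times M}$ are $\zeta_j(1,\dots,1)^\top$. The inactive columns run cyclically through the $H-1$ nonconstant columns of the Fourier matrix $(e^{2\pi\mathrm iab/H})_{a,b}$. Let $\boldsymbol W^3$ be a row of ones, which annihilates the inactive columns. Any later layer is the scalar $1$. The output is $\kappa F$ with $\kappa=H/(A\sqrt{2Q})\ge1$.

The Fourier columns are orthogonal, so $\|\boldsymbol W^2\|^2$ is $H$ times the largest number of uses of one column, counted up to phase. That number is at most $\max\{2k,2M/H+1\}$. Consequently,

$$
\|\boldsymbol W^3\|^2\|\boldsymbol W^2\|^2\le2kH^2+2MH\lesssim A^2kz^2+Akz^3\le2C^2.
$$

For general $K$, repeat the last row $K$ times. This multiplies the norm product by $\sqrt K$. $\square$

*Proof of Theorem 2.* Apply Lemmas 8–10 with $C/(c_*\sqrt K)$ in place of $C$. By part 4 of Lemma 1, the real parts of the first outputs of $\mathcal F$ $\gamma$-shatter at least $c\Gamma/K$ points. Keep $N$ of them, with $1\le N\le n$ and $N\gtrsim\min\{n,\Gamma/K\}$. Denote them by $x_j$ and their levels by $\vartheta_j$.

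For labels $(\vartheta,\sigma)\in\mathbb R\times\{\pm1\}$, use the admissible ramp loss

$$
\ell\big(o,(\vartheta,\sigma)\big)=\gamma-\sigma\operatorname{clip}_{[-\gamma,\gamma]}(\operatorname{Re}o_1-\vartheta).
$$

In both parts, the pair $(x_j,\vartheta_j)$ is drawn uniformly.

*Part 1.* Let $\sigma$ be an independent uniform sign. Every predictor then has risk $\gamma$. Let $S_j$ be the sum of the signs observed at $x_j$. By shattering, the largest gap is $\frac\gamma n\sum_j|S_j|$. We have $\mathbb ES_j^2=n/N\ge1$ and $\mathbb ES_j^4\le4(n/N)^2$. Hölder's inequality gives
$$\mathbb E|S_j|\ge\frac{(\mathbb ES_j^2)^{3/2}}{(\mathbb ES_j^4)^{1/2}}\ge\frac12\sqrt{n/N}.$$
The expected gap is thus at least $\frac\gamma2\sqrt{N/n}\gtrsim\varepsilon_*$.

*Part 2.* We use Assouad's method. Draw $s\in\{\pm1\}^N$ uniformly, and let $\sigma$ have mean $\eta s_j$ at $x_j$, where $\eta=\frac14\sqrt{N/n}$. The risk of $\hat f$ is $\gamma-\frac{\gamma\eta}N\sum_js_j\hat s_j$, where $\hat s_j\in[-1,1]$ is its clipped value at $x_j$ divided by $\gamma$. By shattering, $\mathcal F$ contains a network with risk $\gamma(1-\eta)$.

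Flipping one $s_j$ changes the law of the sample by a Kullback–Leibler divergence of
$$\frac nN\,\eta\ln\frac{1+\eta}{1-\eta}\le\frac3{16}.$$
By Pinsker's inequality, the total variation distance is less than $1/2$, so $\mathbb E[s_j\hat s_j]\le1/2$. The excess risk, averaged over $s$, is at least $\gamma\eta/2\gtrsim\varepsilon_*$. Some $s$ attains at least this average. $\square$
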